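# ARBITRARILY MANY TYPICAL RANKS FOR THREE-SLICED ARRAYS WITH HERMITIAN OR SKEW-SYMMETRIC SLICES, AND TYPICAL RANKS WITHOUT FORCED DEGENERACY IN COMPLEX INDSCAL

Claude

*Autonomous unpublished manuscript*

The known typical ranks of real three-way arrays are one-valued or two-valued, and a two-valued typical rank is an established cause of degenerate Candecomp/Parafac (CP) and Indscal solutions. We show that both patterns break down in complex Indscal, which decomposes Hermitian slices as $X_l=AC_lA^*$ with $C_l$ real and diagonal. For $p\ge2$, the typical ranks of $p\times p\times3$ arrays in this model are exactly the integers from $\lceil3p/2\rceil$ to $2p$ if $p$ is even, and to $2p-1$ if $p$ is odd. For real skew-symmetric slices, skew-symmetric components, and $p$ divisible by 4, they are the integers from $3p/4$ to $p$. The cause is the inertia of a $3p\times3p$ matrix due to Strassen. In the Hermitian case we also prove a converse: for $R\ge1.98p$, almost every array has rank at most $R$ if and only if this matrix has at most $R$ eigenvalues of each sign. For $R\ge1.99p+5$, almost every array with Hermitian slices has a best rank-$R$ approximation, although the number of typical ranks in this range grows linearly with $p$. The corresponding questions for real CP and real Indscal remain open.

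Key words: Candecomp, Parafac, Indscal, three-way arrays, typical rank, inertia, degenerate solutions.

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) writes the slices of a three-way array as $AC_lB^{\mathrm T}$, with $C_l$ diagonal. Indscal is the version for real symmetric slices, in which $B=A$. We study its complex counterpart for three slices,

$$X_l=AC_lA^*,\qquad l=1,2,3. \tag{1.1}$$

Here the $X_l$ are Hermitian $p\times p$ matrices, $A$ is a complex $p\times R$ matrix, the $C_l$ are real diagonal matrices with entries of either sign, and $*$ denotes the conjugate transpose. We call (1.1) *complex Indscal*.

Covariance matrices of uncorrelated sources with varying powers have this form (Rong, Vorobyov, Gershman, & Sidiropoulos, 2005). The model also applies to arbitrary real square slices $S$, through the isometry $S\mapsto(S+S^{\mathrm T})/2+i(S-S^{\mathrm T})/2$ used in asymmetric scaling (Chino & Shiraiwa, 1993).

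We write $\underline X=(X_1,X_2,X_3)$, and $X(x)=\sum_lx_lX_l$ for $x\in\mathbb C^3$. The arrays with Hermitian slices form a real vector space $\mathcal H_p$ of dimension $3p^2$, with inner product $\sum_l\operatorname{tr}(X_lY_l)$. For $a\in\mathbb C^p$ and $c\in\mathbb R^3$, the *component* $[a,c]$ is the array with slices $c_laa^*$.

Unless stated otherwise, the *rank* of an array is the least number of components that sum to it. It is unchanged by a nonsingular congruence of the slices and by a nonsingular real mixing of the slices. A rank is *typical* if it occurs on a set of positive volume.

Let $\mathcal D_R$ be the set of arrays of rank at most $R$. Fitting the model by least squares is the problem

$$\text{Minimize }\ \|\underline X-\underline Y\|^2\quad\text{subject to }\ \underline Y\in\mathcal D_R. \tag{1.2}$$

An optimal solution is a *best rank-$R$ approximation*. It need not exist, because $\mathcal D_R$ need not be closed. In that case the parameters diverge along every sequence whose objective value approaches the infimum, and we say that degeneracy is *forced*. For CP, see De Silva and Lim (2008) and Krijnen, Dijkstra, and Stegeman (2008).

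## 2. Typical Rank and Degeneracy

Real $p\times p\times2$ arrays have typical ranks $p$ and $p+1$ (Ten Berge & Kiers, 1999). Further two-valued cases are given by Ten Berge, Sidiropoulos, and Rocci (2004), Friedland (2012), Sumi, Miyazaki, and Sakata (2017), and Breiding, Eggleston, and Rosana (2024). Binary forms can have many typical ranks (Blekherman, 2015), but there the order of the array grows. We know of no earlier example of more than two typical ranks for three-way arrays with unconstrained, symmetric, Hermitian, or skew-symmetric slices.

Stegeman (2006, 2007) examined the two-valued cases known at the time. In each of them, the rank depends on whether certain polynomial equations have enough real solutions. Solutions merge on the boundary between the two ranks, and this makes components diverge. Stegeman (2007) expected the same link for all real arrays with a two-valued typical rank, and observed that the mechanism is absent from complex CP. Indeed, best complex CP approximations exist almost everywhere (Qi, Michałek, & Lim, 2020).

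This raises three questions. Is the number of typical ranks of a three-way model bounded? What determines the rank of a generic array? Must a boundary between typical ranks force degeneracy? For complex Indscal we answer the first and third questions negatively, and we answer the second for the highest ranks. Table 1 compares the results with earlier ones.

TABLE 1.
Typical ranks and existence of best rank-$R$ approximations ($p\ge2$). Cases 4, 5, and 6 are proved in this paper.

| Case | Model | Size | Typical ranks | Best approximation |
|---|---|---|---|---|
| 1 | real CP | $p\times p\times2$ | $p,\ p+1$ | none for $R=p$ and generic arrays of rank $p+1$ |
| 2 | real Indscal | $3\times3\times5$ | $5,\ 6$ | none for $R=5$ and generic arrays of rank 6 |
| 3 | complex CP | $p\times p\times3$ | $\lceil3p/2\rceil$ | exists almost everywhere |
| 4 | complex Indscal | $p\times p\times3$, $p$ even | $3p/2,\dots,2p$ | exists almost everywhere if $R\ge1.99p+5$ |
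| 5 | complex Indscal | $p\times p\times3$, $p$ odd | $(3p+1)/2,\dots,2p-1$ | as in Case 4 |
| 6 | real skew-symmetric | $p\times p\times3$, $p$ divisible by 4 | $3p/4,\dots,p$ | not studied |

For example, $4\times4\times3$ arrays with Hermitian slices have typical ranks 6, 7, and 8.

Our starting point is the commutator bound of Strassen (1983), in the block form studied by Ottaviani (2007) and, for skew-symmetric slices, by Abo and Wan (2013). These authors use the rank of a certain matrix, and we use its inertia. The closest precedent is the bound on the size of a normal completion of a matrix $N$ by the inertia of $NN^*-N^*N$ (see Kaliuzhnyi-Verbovetskyi, Spitkovsky, & Woerdeman, 2009). It corresponds to $X_1=I$ with $C_1$ positive definite. Signatures also appear in the study of real ternary forms (Michałek, Moon, Sturmfels, & Ventura, 2017). The inertia bound itself is easy, and most of our work goes into its converse.

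Section 3 sets up the framework. Sections 4 and 5 determine the typical ranks for Hermitian and skew-symmetric slices. Section 6 proves the rank criterion, and Section 7 the existence of best approximations. Section 8 contains a discussion.

## 3. Framework of Analysis

For $\underline X\in\mathcal H_p$, define the Hermitian matrix

$$K(\underline X)=i\begin{bmatrix}O&X_3&-X_2\\-X_3&O&X_1\\X_2&-X_1&O\end{bmatrix}. \tag{3.1}$$

Its *inertia* $(n_+,n_-)$ consists of its numbers of positive and negative eigenvalues. We call $\iota(\underline X)=\max(n_+,n_-)$ the *index* of $\underline X$, and set

$$\mathcal S_R=\{\underline X\in\mathcal H_p:\iota(\underline X)\le R\}.$$

Following the approach of Stegeman (2006, 2007), we compare (1.2) with a problem on a closed set:

$$\text{Minimize }\ \|\underline X-\underline Y\|^2\quad\text{subject to }\ \underline Y\in\mathcal S_R. \tag{3.2}$$

For large $R$, we will find a set $\mathcal R$ on which $\mathcal D_R$ and $\mathcal S_R$ coincide. We will then prove that the optimal solutions of (3.2) almost always lie in $\mathcal R$.

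The upper bounds in the first lemma adapt an argument of Atkinson and Stephens (1979).

**Lemma 3.1.** *Let $\underline X\in\mathcal H_p$.*

(i) *$\iota(\underline X)\le\operatorname{rank}(\underline X)\le2p$.*

(ii) *If $\det(X_3-tX_1)$ has a simple real root, then $\operatorname{rank}(\underline X)\le2p-1$.*

(iii) *The set $\mathcal S_R$ is closed, contains $\mathcal D_R$, and is invariant under cyclic permutations of the slices.*

(iv) *If $X_1=I$, the inertia of $K(\underline X)$ is $(p,p)$ plus the inertia of $i(X_3X_2-X_2X_3)$.*

**Proof:** The matrix $K([a,c])$ is the Kronecker product of a $3\times3$ matrix with eigenvalues $0,\pm\|c\|$ and the matrix $aa^*$. It has at most one eigenvalue of each sign. Since $n_+$ and $n_-$ are subadditive, the lower bound in (i) follows. For the upper bound, write

$$\underline X=(X_1+\kappa I,\,X_2,\,O)+(-\kappa I,\,O,\,X_3), \tag{3.3}$$

with $\kappa$ large. Two Hermitian matrices, one of them definite, can be diagonalized by a single congruence. Hence each summand has rank at most $p$. This proves (i).

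For (ii), mix the slices so that the simple root is $t=0$. Then $\operatorname{tr}(\operatorname{adj}(X_3)X_1)\ne0$. Hence the null space of $X_3$ is spanned by one unit vector $v$, and $v^*X_1v\neq0$. We may assume $v^*X_1v>0$. Now use (3.3) with $I-vv^*$ in place of $I$. The first slice of the first summand is still positive definite for large $\kappa$, and the second summand has rank at most $p-1$.

Statement (iii) follows from (i), the continuity of eigenvalues, and the fact that a cyclic permutation of the slices permutes the block rows and columns of (3.1) in the same way.

For (iv), the lower right $2p\times2p$ block of (3.1) is nonsingular with inertia $(p,p)$. Its Schur complement is $i(X_3X_2-X_2X_3)$. □

A subspace is *isotropic* for a Hermitian form if the form vanishes on it. On a space of dimension $n$, all maximal isotropic subspaces have dimension $n-\max(n_+,n_-)$. The *radical* consists of the vectors that the form pairs to zero with every vector. Define

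$$\mathcal N=\{(u,v)\in\mathbb C^{2p}:X_2u=X_1v\},\qquad \gamma\big((u,v),(u',v')\big)=i(u^*X_3v'-v^*X_3u').$$

Then $\dim\mathcal N\ge p$, and $\gamma$ is a Hermitian form on $\mathcal N$. Let $\mathcal N_0$ be its radical.

**Lemma 3.2.** *Let $\underline X\in\mathcal H_p$ and $k\ge0$.*

(i) *$\iota(\underline X)\le2p-k$ if and only if $\mathcal N$ has a $k$-dimensional isotropic subspace.*

(ii) *$(u,v)\in\mathcal N_0$ if and only if $(u,v,w)$ is a null vector of $K(\underline X)$ for some $w$.*

**Proof:** The form given by $K(\underline X)$ pairs $(u,v,w)$ and $(u',v',w')$ to

$$i(u^*X_3v'-v^*X_3u')+iw^*(X_2u'-X_1v')-i(X_2u-X_1v)^*w'.$$

Hence $\{0\}\times\{0\}\times\mathbb C^p$ is isotropic. The isotropic subspaces containing it are the $\mathcal W\times\mathbb C^p$ with $\mathcal W$ isotropic in $\mathcal N$. The maximal ones have dimension $3p-\iota(\underline X)$, which proves (i).

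An element $(u,v)$ of $\mathcal N$ lies in $\mathcal N_0$ exactly when $(X_3v,-X_3u)$ lies in the Euclidean orthogonal complement of $\mathcal N$. This complement consists of the vectors $(X_2w,-X_1w)$, which proves (ii). □

Sets described by polynomial equations, inequalities, and quantifiers are semialgebraic. This applies to $\mathcal D_R$ and $\mathcal S_R$. We use the following standard facts (see Van den Dries, 1998).

- A semialgebraic set has positive volume if and only if it has an interior point, and its boundary is nowhere dense.
- Semialgebraic maps do not increase dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fiber.
- From a semialgebraic family of nonempty sets, elements can be chosen semialgebraically. The base can be partitioned into finitely many semialgebraic $C^1$ manifolds on which the choice is $C^1$.

The next lemma is a local version of a result of Bernardi, Blekherman, and Ottaviani (2018).

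**Lemma 3.3.** *Let $\Omega$ be a connected open set of arrays. Suppose the rank is at most $R$ on one nonempty open subset of $\Omega$ and exceeds $R$ on another. Then it equals $R+1$ on a nonempty open subset of $\Omega$.*

**Proof:** Suppose not. Let $\mathcal O$ be the interior of $\mathcal D_R$, and let $\underline Z$ be a component. The open set $(\mathcal O+\underline Z)\cap\Omega$ lies in $\mathcal D_{R+1}$. It therefore lies in $\mathcal O$, apart from a nowhere dense set. Hence $(\overline{\mathcal O}+\underline Z)\cap\Omega\subset\overline{\mathcal O}$.

Real multiples of components are components, and the space has a basis of components. Adding small multiples of the basis elements one at a time shows that $\overline{\mathcal O}\cap\Omega$ is open. It is also nonempty and closed in $\Omega$, so it equals $\Omega$. This contradicts the second assumption. □

## 4. Typical Ranks of $p\times p\times3$ Arrays with Hermitian Slices

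Here we determine the typical ranks in Cases 4 and 5 of Table 1. Put $g_1=(1,0)^{\mathrm T}$, $g_2=(0,1)^{\mathrm T}$, and $g_3=(1,1)^{\mathrm T}$. Vectors in $\mathbb R^3$ are *in general position* if any three are independent and no nonzero quadratic form vanishes at six of them.

**Lemma 4.1.** *Let $c_1,c_2,c_3,c_1',c_2',c_3'$ be in general position. Let $F(c)$ be a $2\times2$ matrix of complex linear forms with $g_r^{\mathrm T}F(c_r)=0$ and $F(c_r')g_r=0$ for $r=1,2,3$. Then $F=O$.*

**Proof:** The quadratic form $\det F(c)$ vanishes at the six vectors, and hence identically. A linear space of matrices of rank at most 1 has a common column space or a common row space. By symmetry, assume $F(c)=f\,h(c)^{\mathrm T}$, with $f\ne0$ constant and $h$ linear.

At least two of the numbers $g_r^{\mathrm T}f$ are nonzero. Thus $h(c)=\ell(c)h_0$, where $\ell$ is a nonzero linear form vanishing at two of the $c_r$. Since $\ell(c_r')\ne0$, we get $h_0^{\mathrm T}g_r=0$ for all $r$. Hence $h_0=0$. □

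**Lemma 4.2.** *For $p\ge2$, the set $\mathcal D_{\lceil3p/2\rceil}$ has an interior point with positive definite slices.*

**Proof:** Split the coordinates into blocks of size 2, with a final block of size 1 if $p$ is odd. For each block of size 2, take three components whose vectors $a$ equal $g_1,g_2,g_3$ in that block and vanish elsewhere. For odd $p$, add two components with $a$ equal to the last unit vector. Choose all vectors $c$ positive and in general position. The sum of these $\lceil3p/2\rceil$ components has positive definite slices.

It suffices to show that the derivative of the sum with respect to all $a$ and $c$ is onto. An array $\underline Z$ is orthogonal to its image if and only if, for every component,

$$a^*Z_la=0\quad(l=1,2,3),\qquad Z(c)a=0.$$

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. By the first condition, a $2\times2$ diagonal block of $Z_l$ has the form $i\zeta_lJ$. By the second, $\zeta$ is orthogonal to three independent vectors, so $\zeta=0$. The off-diagonal $2\times2$ blocks vanish by Lemma 4.1.

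For odd $p$, the last diagonal entry vanishes by the first condition. A $2\times1$ block in the last column of $Z(c)$ vanishes at the two additional vectors $c$. It thus equals $\ell(c)f$, with $\ell$ nonzero at all the other vectors $c$. Then $g_r^{\mathrm T}f=0$ for all $r$, so $f=0$. Hence $\underline Z$ is zero. □

**Theorem 4.3.** *Let $p\ge2$.*

(I) *The typical ranks in $\mathcal H_p$ are the integers from $\lceil3p/2\rceil$ to $2p$ if $p$ is even, and from $\lceil3p/2\rceil$ to $2p-1$ if $p$ is odd.*

(II) *Among arrays with three positive definite slices, the ranks occurring with positive volume are the integers from $\lceil3p/2\rceil$ to $2p-1$.*

**Proof:** Let $N$ have superdiagonal $\sqrt1,\dots,\sqrt{p-1}$ and zeros elsewhere. Define Hermitian slices by $X_1=I$ and $X_2+iX_3=N$. Then

$$2i(X_3X_2-X_2X_3)=NN^*-N^*N=\operatorname{diag}(1,\dots,1,1-p).$$

Adding multiples of $I$ to $X_2$ and $X_3$ makes them positive definite and leaves this matrix unchanged. By Lemma 3.1(iv), $K(\underline X)$ is nonsingular with inertia $(2p-1,p+1)$.

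This has two consequences. First, the rank is at least $2p-1$ on an open set of arrays with positive definite slices. Second, $\det K$ is not the zero polynomial, so almost every array has index, and hence rank, at least $\lceil3p/2\rceil$.

For almost every array, the real polynomial $\det(X_3-tX_1)$ has $p$ distinct roots. One of them is real if $p$ is odd or $X_1$ is definite. In those cases the rank is at most $2p-1$, by Lemma 3.1(ii). Now apply Lemmas 4.2 and 3.3, with $\Omega$ the convex set of arrays with positive definite slices. This proves (II), and (I) for odd $p$.

It remains to show that $2p$ is typical for even $p$. Direct sums of Pauli matrices give Hermitian slices with

$$X_l^2=I,\qquad X_1X_2=iX_3,\qquad X_2X_3=iX_1,\qquad X_3X_1=iX_2. \tag{4.1}$$

Let $S$ be the $3p\times p$ matrix obtained by stacking them. Then $K(\underline X)=SS^*-I$ and $S^*S=3I$. Hence $K(\underline X)$ has inertia $(p,2p)$, and this persists in a neighborhood. By Lemma 3.1(i), the rank there is $2p$. □

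Carroll and Chang (1970) proposed fitting Indscal by CP, expecting the two component matrices to agree. For real symmetric $3\times3$ slices, see Ten Berge et al. (2004). The complex version of this expectation fails on a set of positive volume, even when CP fits perfectly.

**Corollary 4.4.** *Let $p\ge4$. On a set of positive volume of arrays with positive definite slices, complex CP fits perfectly with $\lceil3p/2\rceil$ components, while complex Indscal requires the larger number $2p-1$.*

**Proof:** The complexification of $\mathcal H_p$ is the space of all complex $p\times p\times3$ arrays. A nonzero polynomial on that space is therefore nonzero almost everywhere on $\mathcal H_p$. By Lemma 4.2, the complex CP parametrization with $\lceil3p/2\rceil$ components has a Zariski dense image. The image then contains the complement of a proper algebraic set, and hence almost all of $\mathcal H_p$. Now apply Theorem 4.3(II). □

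## 5. Typical Ranks of Real $p\times p\times3$ Arrays with Skew-Symmetric Slices

Case 6 shows that many typical ranks also occur in a real model. A *skew component* has slices $c_l(ab^{\mathrm T}-ba^{\mathrm T})$, with $a,b,c$ real. This is the three-way version of the decomposition of a skew-symmetric matrix into planes (Constantine & Gower, 1978). The *skew rank* of an array is the least number of skew components that sum to it. The proof of Lemma 3.3 applies unchanged.

**Theorem 5.1.** *Let $p$ be divisible by 4. The typical skew ranks of real $p\times p\times3$ arrays with skew-symmetric slices are the integers from $3p/4$ to $p$.*

**Proof:** The matrix $i(ab^{\mathrm T}-ba^{\mathrm T})$ is Hermitian of rank at most 2. Hence the skew rank of $\underline X$ is at least $\iota(i\underline X)/2$.

Take as slices the matrices of left multiplication by the three quaternion units on $\mathbb H^{p/4}\cong\mathbb R^p$. Then $i\underline X$ satisfies (4.1). It follows that the skew rank is at least $p$ on an open set. Since $K(i\underline X)$ is nonsingular here, the skew rank is at least $3p/4$ almost everywhere.

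Next we show that it never exceeds $p$. After an orthogonal congruence, $X_3$ is block diagonal with $2\times2$ blocks. Put

$$D_1=I_{p/2}\otimes J,\qquad D_2=\operatorname{diag}(1,\dots,p/2)\otimes J,\qquad S_l=X_l+\kappa D_l\quad(l=1,2).$$

For large $\kappa$, the matrix $S_1$ is nonsingular and the Pfaffian of $S_2-tS_1$ has $p/2$ distinct real roots. The corresponding null spaces are eigenspaces of $S_1^{-1}S_2$ of dimension at least 2, so they are planes with direct sum $\mathbb R^p$. They are mutually orthogonal for both $S_1$ and $S_2$. Hence $(S_1,S_2,O)$ has skew rank at most $p/2$. The same is true of the block diagonal remainder $(-\kappa D_1,-\kappa D_2,X_3)$.

By Lemma 3.3, it remains to find an open set with skew rank at most $3p/4$. We proceed as in Lemma 4.2, with blocks of size 4. In each block take $a=g_r\otimes g_1$ and $b=g_r\otimes g_2$ for $r=1,2,3$, with all vectors $c$ in general position. An array $\underline Z$ orthogonal to the image of the derivative satisfies $a^{\mathrm T}Z_lb=0$ and $Z(c)a=Z(c)b=0$.

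A diagonal block of $Z_l$ can be written as $P_l\otimes J+J\otimes Q_l$, with $P_l$ and $Q_l$ symmetric. The first condition gives $P_l=O$. The second gives $Q(c)=O$ for three independent vectors $c$, so $Q_l=O$. An off-diagonal block of $Z(c)$ has the form $\sum_{j,m\le2}F_{jm}(c)\otimes g_jg_m^{\mathrm T}$, and each $F_{jm}$ vanishes by Lemma 4.1. Hence the derivative is onto. □

## 6. A Rank Criterion for Arrays with Hermitian Slices

We return to $\mathcal H_p$. Define five linear maps from $\mathcal N$ to $\mathbb C^p$ by

$$(\varphi_1,\dots,\varphi_5)(u,v)=(X_1u,\ X_2u,\ X_2v,\ X_3u,\ X_3v),$$

and put $\varphi_\lambda=\sum_h\lambda_h\varphi_h$ for $\lambda\in\mathbb C^5$. A subspace $\mathcal W$ of $\mathcal N$ is *free* if $\varphi_1(\mathcal W)+\dots+\varphi_5(\mathcal W)$ has dimension $5\dim\mathcal W$. Subspaces of free subspaces are free. Let

$$\mathcal R=\{\underline X\in\mathcal H_p:\ \mathcal N_0\text{ is free, and }\operatorname{rank}\varphi_\lambda\ge4p/5\text{ for all }\lambda\ne0\}. \tag{6.1}$$

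The kernel of $\varphi_\lambda$ is the null space of

$$T_\lambda(\underline X)=\begin{bmatrix}X_2&-X_1\\ \lambda_1X_1+\lambda_2X_2+\lambda_4X_3&\lambda_3X_2+\lambda_5X_3\end{bmatrix}.$$

**Lemma 6.1.** *For almost every $\underline X$, the nullity of $T_\lambda(\underline X)$ is at most 2 for all $\lambda\ne0$. For $p\ge10$, almost every array lies in $\mathcal R$.*

**Proof:** Since $\lambda$ ranges over a projective space, the complex arrays violating the first statement form an algebraic set. It suffices to find one complex array outside it.

Take $X_1=I$, $X_2=D=\operatorname{diag}(1,\dots,p)$, and $X_3=S$, the matrix with ones on the superdiagonal. Then $v=Du$, and $\varphi_\lambda$ has the upper triangular matrix

$$\lambda_1I+\lambda_2D+\lambda_3D^2+S(\lambda_4I+\lambda_5D).$$

If $(\lambda_1,\lambda_2,\lambda_3)\ne0$, at most two diagonal entries vanish. Otherwise the matrix is a product of two matrices of nullity at most 1. In both cases its nullity is at most 2.

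Finally, $K(\underline X)$ is nonsingular almost everywhere, and then $\mathcal N_0=\{0\}$ by Lemma 3.2(ii). This gives the second statement. □

**Theorem 6.2.** *Let $R$ be an integer with $R\ge1.98p$.*

(I) *An array in $\mathcal R$ has rank at most $R$ if and only if its index is at most $R$.*

(II) *The same equivalence holds for almost every array in $\mathcal H_p$. In particular, almost every $\underline X$ with $\iota(\underline X)\ge1.98p$ satisfies $\operatorname{rank}(\underline X)=\iota(\underline X)$.*

By Lemma 3.1, only the "if" part with $R<2p$ needs proof. For the rest of this section we therefore put $k=2p-R$ and assume

$$\underline X\in\mathcal R,\qquad1\le k\le p/50,\qquad\iota(\underline X)\le2p-k. \tag{6.2}$$

We first decompose the restriction of $\underline X$ to a suitable subspace of dimension $d=7k$, using $2d-k$ components. We then enlarge the subspace at a cost of two components per dimension.

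**Lemma 6.3.** *Under (6.2), there are $p\times k$ matrices $U,V$ and a $p\times5k$ matrix $E$ with the following properties.*

(i) *$X_2U=X_1V$, and $U^*X_3V$ is Hermitian.*

(ii) *$G=[X_1U\,|\,X_2U\,|\,X_2V\,|\,X_3U\,|\,X_3V\,|\,X_1E\,|\,X_2E\,|\,X_3E]$ has full column rank $20k$.*

(iii) *For each $l$, we have $[U|V]^*X_lE=O$ and $E^*X_lE$ is diagonal. Moreover, $E^*X_1E$ is nonsingular.*

**Proof:** We use a familiar observation. Suppose every nonzero combination of $s$ linear maps has rank at least $s$. Then their values at $y$ are independent for all $y$ outside a proper complex algebraic set. Indeed, the exceptional set is a union of kernels of codimension at least $s$, parametrized by a projective space of dimension $s-1$.

First we construct a free isotropic subspace of $\mathcal N$ of dimension $k$. If $\dim\mathcal N_0\ge k$, take it inside $\mathcal N_0$. Otherwise start from $\mathcal N_0$, and suppose $\mathcal W\supset\mathcal N_0$ is free and isotropic of dimension $j<k$. Put $\mathcal I=\sum_h\varphi_h(\mathcal W)$, and let $\mathcal N'$ be the $\gamma$-orthogonal complement of $\mathcal W$ in $\mathcal N$. Its codimension is at most $j$, and the radical of $\gamma$ on $\mathcal N'$ is $\mathcal W$.

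By Lemma 3.2(i), $\mathcal W$ is not maximal. Hence $\mathcal N'$ contains an isotropic vector outside this radical. Near that vector, the isotropic vectors of $\mathcal N'$ form a real hypersurface, which cannot lie in a proper complex algebraic set. For $\lambda\ne0$, the map $\mathcal N'\to\mathbb C^p/\mathcal I$ induced by $\varphi_\lambda$ has rank at least $40k-6j\ge5$. By the observation, some isotropic vector of $\mathcal N'$ has five images that are independent modulo $\mathcal I$. Adjoin it to $\mathcal W$ and continue.

Write a basis of the resulting subspace as $(u_j,v_j)$, and let these vectors be the columns of $U$ and $V$. This gives (i) and the independence of the first $5k$ columns of $G$.

We choose the columns of $E$ one at a time. Let $\mathcal I$ now be the span of the columns of $G$ obtained so far, so that $\dim\mathcal I\le20k-3$. By (6.1), every $X(x)$ with $x\ne0$ has rank at least $40k$. Its compression to $\mathcal I^\perp$ therefore has rank at least 6. In particular, $e^*X_1e\ne0$ on a nonempty open subset of $\mathcal I^\perp$. By the observation, this subset contains a vector $e$ with $X_1e,X_2e,X_3e$ independent modulo $\mathcal I$. Take $e$ as the next column. This gives (ii) and (iii). □

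Fix $U$ and $V$. For $d\ge2k$, let $U_0$ and $V_0$ consist of the first $k$ and the next $k$ columns of $I_d$. Define

$$\mathcal L_d=\{\underline Y\in\mathcal H_d:\ Y_2U_0=Y_1V_0,\ \ U_0^*Y_3V_0\text{ Hermitian}\},$$

$$\mathcal P_d=\{(y_1,y_2)\in\mathbb C^{2d}:\ V_0^*y_1=U_0^*y_2\}.$$

The space $\mathcal P_d$ has dimension $2d-k$. For any $p\times d$ matrix $F=[U|V|F']$, the array $\underline X_F$ with slices $F^*X_lF$ lies in $\mathcal L_d$.

Call a component $[a,c]$ in $\mathcal H_d$ *admissible* if

$$a=(\alpha,\ t\alpha,\ \eta),\qquad c=(s,\ ts,\ z),$$

with parameters $\alpha\in\mathbb C^k$, $\eta\in\mathbb C^{d-2k}$, and $t,s,z\in\mathbb R$. It lies in $\mathcal L_d$, and its *pencil vector* $q=(sa,tsa)$ lies in $\mathcal P_d$.

Let $\theta$ collect the parameters of $2d-k$ admissible components, and put

$$\Psi_d(\theta,F')=\sum_{r=1}^{2d-k}[a_r,c_r]-\underline X_F\ \in\ \mathcal L_d.$$

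A *regular solution of order $d$* is a zero of $\Psi_d$ at which the following three conditions hold:

- $F$ has full column rank.
- The derivative of $\Psi_d$ with respect to $(\theta,F')$ is onto $\mathcal L_d$.
- The pencil vectors form a basis of $\mathcal P_d$.

**Lemma 6.4.** *Under (6.2), there is a regular solution of order $7k$.*

**Proof:** The arrays in $\mathcal L_{2k}$ are those with slices

$$\begin{bmatrix}M_0&M_1\\M_1&M_2\end{bmatrix},\qquad\begin{bmatrix}M_1&M_2\\M_2&M_3\end{bmatrix},\qquad\begin{bmatrix}M_4&M_5\\M_5&M_6\end{bmatrix},$$

where $M_0,\dots,M_6$ are Hermitian $k\times k$ matrices. An admissible component with $z=st^4$ contributes $st^j\alpha\alpha^*$ to $M_j$. Let the $M_j$ be those of $\underline X_{[U|V]}$.

Write the $j$th diagonal entries of the three matrices $E^*X_lE$ as $(\sigma_j,\tau_j\sigma_j,\zeta_j)$, where $\sigma_j\ne0$. Choose eight distinct real nodes $\xi_h$, different from all $\tau_j$. The Vandermonde system

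$$\sum_{h=1}^8\xi_h^jN_h=M_j,\qquad j=0,\dots,6,$$

has a Hermitian solution. Its scalar homogeneous version has a solution $(\mu_h)$ with all $\mu_h\ne0$. Adding $\kappa\mu_hI$ to $N_h$, for large $\kappa$, makes all $N_h$ nonsingular.

Write each $N_h$ as a sum of $k$ terms $s\alpha\alpha^*$, with $s\ne0$ and the vectors $\alpha$ forming a basis. With $t=\xi_h$ and $z=s\xi_h^4$, we obtain $8k$ admissible components summing to $\underline X_{[U|V]}$. Their pencil vectors span $\mathcal P_{2k}$, since there are at least three distinct nodes. Varying the vectors $\alpha$ changes the nonsingular $N_h$ in every Hermitian direction, so the derivative of the sum is onto $\mathcal L_{2k}$.

Extend these components to order $7k$ with $\eta_r=0$. For $j=1,\dots,5k$, add the admissible component whose $a$ is the unit vector in position $2k+j$ and whose $c$ is $(\sigma_j,\tau_j\sigma_j,\zeta_j)$. There are now $13k=2\cdot7k-k$ components. By Lemma 6.3(iii), they give a zero of $\Psi_{7k}$ with $F'=E$. The matrix $F$ has full column rank, because $X_3F$ does.

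Let $\mathcal L^0$ be the subspace of $\mathcal L_{7k}$ on which the leading $2k\times2k$ blocks vanish. A variation $\dot E$ of $F'$ changes the other blocks of $\underline X_F$ by

$$[U|V]^*X_l\dot E\qquad\text{and}\qquad E^*X_l\dot E+\dot E^*X_lE.$$

By Lemma 6.3(ii), $G^*\dot E$ is arbitrary. Hence the derivative with respect to $F'$ is onto $\mathcal L^0$, and the full derivative is onto $\mathcal L_{7k}$.

If only $F'$ and the vectors $\eta_1,\dots,\eta_{8k}$ vary, $\Psi_{7k}$ stays in $\mathcal L^0$. By the implicit function theorem, every sufficiently small choice of the $\eta_r$ gives a zero with $F'$ near $E$. The first two conditions of regularity persist at this zero.

The third condition says that a certain polynomial in the $\eta_r$ is nonzero. It thus suffices to verify it for one choice of the $\eta_r$, not necessarily small. Consider a linear relation among the $13k$ pencil vectors, with coefficients $\rho_r$ on the first $8k$. The leading $2k$ coordinates of the two halves confine $\rho$ to a fixed subspace of dimension $8k-3k=5k$. Coordinate $2k+j$ of the second half, minus $\tau_j$ times the same coordinate of the first half, gives

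$$\sum_{r=1}^{8k}\rho_r\,s_r(t_r-\tau_j)\,\eta_{rj}=0,\qquad j=1,\dots,5k.$$

Since $s_r(t_r-\tau_j)\ne0$, these $5k$ linear forms in $\rho$ can be chosen arbitrarily. Choose them to force $\rho=0$. The remaining coefficients then vanish because $\sigma_j\ne0$. □

**Lemma 6.5.** *Suppose there is a regular solution of order $d<p$. Then $\operatorname{rank}(\underline X)\le2p-k$, or there is a regular solution of order $d+1$.*

**Proof:** For every $y\in\mathbb C^p$, Lemma 6.3(i) shows that $(F^*X_1y,F^*X_2y)$ lies in $\mathcal P_d$. The pencil vectors $q_r$ form a basis, so there are unique $\tilde a_r\in\mathbb C^p$ with

$$(F^*X_1y,\ F^*X_2y)=\sum_r(\tilde a_r^*y)\,q_r\qquad\text{for all }y.$$

Taking $y$ in the column space of $F$ gives $F^*\tilde a_r=a_r$. The residual $\underline Z=\underline X-\sum_r[\tilde a_r,c_r]$ therefore satisfies

$$F^*Z_1=F^*Z_2=O,\qquad F^*Z_3F=O.$$

In particular, $Z_3$ has matrix rank at most $2(p-d)$. If $Z_1=Z_2=O$, then $\operatorname{rank}(\underline X)\le2d-k+2(p-d)=2p-k$.

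Otherwise choose $f$ with $(f^*Z_1f,f^*Z_2f)\ne(0,0)$. Then $f$ lies outside the column space of $F$. Choose distinct real $t,t'$ and nonzero real $s,s'$ with

$$(f^*Z_1f,\ f^*Z_2f)=s(1,t)+s'(1,t').$$

Put $z=f^*Z_3f$. Let $\mathcal B_t$ be the subspace of $\mathbb C^d$ of all vectors $(\alpha,t\alpha,\eta)$. Since $\mathcal B_t+\mathcal B_{t'}=\mathbb C^d$, we can write $F^*Z_3f=b+b'$ with $b\in\mathcal B_t$ and $b'\in\mathcal B_{t'}$.

For $\varepsilon\ne0$, consider the sum of two admissible components of order $d+1$,

$$\big[(\varepsilon b,1),\ (s,ts,z+\varepsilon^{-1})\big]+\big[(-\varepsilon b',1),\ (s',t's',-\varepsilon^{-1})\big]. \tag{6.3}$$

The terms in $\varepsilon^{-1}$ cancel, so (6.3) is a polynomial in $\varepsilon$ and the parameters. At $\varepsilon=0$, the last diagonal entries of its slices are $(s+s',\,ts+t's',\,z)$. The rest of the last column of its third slice is $b+b'$. All other entries on and above the diagonal are zero. Thus (6.3) equals $\underline Z_{[F|f]}$ at $\varepsilon=0$.

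Keeping $t,t',f$ fixed, define

$$\Theta_\varepsilon=\sum_r[(a_r,\beta_r),c_r]+(6.3)-\underline X_{[F|f]}\ \in\ \mathcal L_{d+1},$$

as a function of $\theta$, $F'$, the $\beta_r\in\mathbb C$, and $b,b',s,s',z$. The map $\Theta_0$ vanishes at the values chosen above, with $\beta_r=f^*\tilde a_r$.

We claim that its derivative there is onto. An element of $\mathcal L_{d+1}$ consists of a leading block in $\mathcal L_d$, three last columns above the diagonal forming an element of $\mathcal P_d\times\mathbb C^d$, and three real diagonal entries. These can be matched in turn, without disturbing the parts matched earlier.

1. The leading block of $\Theta_0$ is $\Psi_d(\theta,F')$, whose derivative is onto.
2. The $\beta_r$ contribute $\sum_r\bar\beta_rq_r$ to the last columns of the first two slices, and this covers $\mathcal P_d$.
3. The sum $b+b'$ covers the last column of the third slice.
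4. The parameters $s,s',z$ cover the diagonal entries.

By the implicit function theorem, for small $\varepsilon\ne0$ the map $\Theta_\varepsilon$ has a nearby zero with surjective derivative. For fixed $\varepsilon\ne0$, it is the composition of $\Psi_{d+1}$ with a smooth map. We thus have a zero of $\Psi_{d+1}$ with surjective derivative, at which $[F|f]$ has full column rank.

As $\varepsilon\to0$, the old pencil vectors tend to extensions of the independent vectors $q_r$. The two new ones tend to $((0,s),(0,ts))$ and $((0,s'),(0,t's'))$. These $2d-k+2$ limits are independent. Hence the zero is regular for small $\varepsilon\ne0$. □

**Proof of Theorem 6.2:** Assume (6.2). Start from Lemma 6.4 and apply Lemma 6.5 repeatedly. Either we obtain $\operatorname{rank}(\underline X)\le2p-k$ along the way, or we reach a regular solution of order $p$. In the latter case $F$ is nonsingular and $\underline X_F$ is a sum of $2p-k$ components. This proves (I). If $1.98p\le R<2p$, then $p\ge50$, so (II) follows from Lemma 6.1. □

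## 7. Fitting Complex Indscal to Generic Arrays

We now prove the entries in the last column of Table 1 for Cases 4 and 5.

**Theorem 7.1.** *Let $R$ be an integer with $R\ge1.99p+5$. For almost every $\underline X\in\mathcal H_p$, the following hold.*

(I) *Every optimal solution of problem (3.2) has rank at most $R$.*

(II) *Problem (1.2) has a unique optimal solution, so degeneracy is not forced.*

By Theorem 4.3, both $R$ and $R+1$ are typical ranks whenever $1.99p+5\le R\le2p-2$. For even $p\ge600$, the theorem also covers the two largest typical ranks $2p-1$ and $2p$.

The case $R\ge2p$ is trivial. We put $k=2p-R$ and assume $k\ge1$, so that $p\ge100k+500$. The difficulty is that optimal solutions of (3.2) are not generic arrays. We must exclude the possibility that a set of positive volume is projected outside $\mathcal R$.

**Lemma 7.2.** *For each $\underline Y\in\mathcal S_R$ there is a subspace $\mathcal V_Y$ of $\mathbb C^p$, of dimension at most $6k$, with the following property. Whenever $\underline Y$ solves (3.2) for an array $\underline X$, the columns of all slices of $\underline X-\underline Y$ lie in $\mathcal V_Y$.*

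**Proof:** By Lemma 3.2(i), applied to $\underline Y$, there is a $k$-dimensional isotropic subspace. Let $\Pi$ be the orthogonal projector onto the span of all $u$ and $v$ with $(u,v)$ in this subspace. Its rank is at most $2k$.

If $H$ is Hermitian and $\Pi H\Pi=O$, the subspace is also isotropic for $\underline Y+(O,O,H)$. This array therefore lies in $\mathcal S_R$. By optimality, $X_3-Y_3$ is orthogonal to all such $H$, so $X_3-Y_3=\Pi(X_3-Y_3)\Pi$. Cyclic permutations give subspaces for the other two slices, and we take the sum of the three. □

For a subspace $\mathcal U$ of $\mathbb C^p$, write $Y\mathcal U=Y_1\mathcal U+Y_2\mathcal U+Y_3\mathcal U$. Call $\underline Y$ *expanding* if

$$\dim Y\mathcal U\ge2\dim\mathcal U\qquad\text{whenever }\dim\mathcal U\le15.$$

The proof of the next lemma follows the usual argument for stable quiver representations (King, 1994).

**Lemma 7.3.** *If $\underline Y$ is expanding, then its radical $\mathcal N_0$ is free.*

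**Proof:** For a null vector $\omega=(\omega_1,\omega_2,\omega_3)$ of $K(\underline Y)$, put $\omega(x)=\sum_lx_l\omega_l$. By (3.1), the bilinear map $(x,y)\mapsto Y(x)\omega(y)$ is symmetric. Its values are spanned by the six vectors $Y_l\omega_m$ with $m\le l$.

We claim that for $j\le5$ independent null vectors $\omega^1,\dots,\omega^j$, the $3j$ vectors $\omega^h_m$ are independent, and so are the $6j$ vectors $Y_l\omega^h_m$ with $m\le l$. Assume this for $j-1$. Let $\mathcal U$ be the span of the first $3(j-1)$ vectors, so that $\dim Y\mathcal U=6(j-1)$. Let $s\le3$ be the dimension added to $\mathcal U$ by the three parts of $\omega^j$.

Modulo $Y\mathcal U$, the symmetric map $Y(x)\omega^j(y)$ vanishes whenever $\omega^j(y)\in\mathcal U$. It therefore factors through a space of dimension $s$ in each argument, and adds at most $s(s+1)/2$ dimensions to $Y\mathcal U$. Expansion requires $s(s+1)/2\ge2s$, so $s=0$ or $s=3$. If $s=3$, expansion gives the claim for $j$.

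If $s=0$, then $\omega^j(y)=\sum_{h<j}\omega^h(B_hy)$ for certain $3\times3$ matrices $B_h$. Identify vectors in $\mathbb C^3$ with linear forms. Symmetry and the independence of the $6(j-1)$ vectors give the identities

$$x\cdot B_hy=y\cdot B_hx$$

between products of linear forms. Taking $x$ independent of $y$, unique factorization shows that $B_hy$ is a multiple of $y$. Hence each $B_h$ is scalar, and $\omega^j$ depends on the earlier null vectors. This contradiction proves the claim.

If $\mathcal N_0$ were not free, there would be a nontrivial relation $\sum_{h=1}^5\varphi_h(n_h)=0$ with $n_h\in\mathcal N_0$. Lift a basis of the span of the $n_h$ to null vectors, using Lemma 3.2(ii). The relation then contradicts the claim. □

**Lemma 7.4.** *For almost every $\underline X$, all optimal solutions of (3.2) are expanding.*

**Proof:** If $\underline Y$ is not expanding, then for some $1\le d\le15$ there is a $d$-dimensional subspace $\mathcal U$ with $\dim Y\mathcal U\le2d-1$. Equivalently, there are a $p\times d$ matrix $W$ and $d\times(d+1)$ matrices $L_1,L_2,L_3$ such that

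$$\sum_lY_lWL_l=O, \tag{7.1}$$

where $W$ has column space $\mathcal U$ and the matrix obtained by stacking the $L_l$ has rank $d+1$.

Partition the non-expanding arrays in $\mathcal S_R$ into finitely many semialgebraic $C^1$ manifolds, on each of which $d$ is constant and $W$ and the $L_l$ are $C^1$ functions of $\underline Y$. Fix such a manifold $\mathcal M$ and a point $\underline Y\in\mathcal M$.

Differentiating (7.1) shows that for every tangent vector $\dot{\underline Y}$, the matrix $\sum_l\dot Y_lWL_l$ lies in the complex space

$$\mathcal T=\Big\{\sum_lY_l(\dot WL_l+W\dot L_l):\ \dot W,\dot L_l\text{ arbitrary}\Big\}\subset\mathbb C^{p\times(d+1)}.$$

The $\dot L_l$, and those $\dot W$ with columns in $\mathcal U$, contribute matrices with columns in $Y\mathcal U$. Hence $\dim\mathcal T\le d(p-d)+(2d-1)(d+1)$, and

$$\dim\mathcal T^\perp\ge p-d^2-d+1\ge p-239. \tag{7.2}$$

For every $\Phi\in\mathcal T^\perp$, the array with slices

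$$\Delta_l=WL_l\Phi^*+\Phi L_l^*W^*$$

is normal to $\mathcal M$ at $\underline Y$.

Suppose all these slices had their columns in $\mathcal V_Y$. Let $\Pi$ be the orthogonal projector onto $(\mathcal V_Y+\mathcal U)^\perp$. Then $\Pi\Phi L_l^*W^*=O$ for all $l$. The rank conditions on $W$ and the $L_l$ give $\Pi\Phi=O$. This would imply

$$\dim\mathcal T^\perp\le(6k+d)(d+1)\le96k+240,$$

which contradicts (7.2), since $p\ge100k+500$.

Now, if $\underline Y$ solves (3.2) for $\underline X$, then $\underline X-\underline Y$ is normal to $\mathcal M$. By Lemma 7.2 and the previous paragraph, it lies in a proper linear subspace of the normal space, depending only on $\underline Y$. The semialgebraic set of all such pairs $(\underline Y,\underline X)$ with $\underline Y\in\mathcal M$ therefore has dimension at most

$$\dim\mathcal M+(3p^2-\dim\mathcal M-1)<3p^2.$$

Its projection to the arrays $\underline X$ has zero volume. □

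**Proof of Theorem 7.1:** Let $\underline X$ lie outside the exceptional sets of Lemmas 6.1 and 7.4. Since $\mathcal S_R$ is closed, (3.2) has an optimal solution. Let $\underline Y$ be any such solution. Its radical is free, by Lemmas 7.4 and 7.3.

By Lemma 7.2, $T_\lambda(\underline X)-T_\lambda(\underline Y)$ has rank at most $12k$. Hence $T_\lambda(\underline Y)$ has nullity at most $12k+2$ for all $\lambda\ne0$. The maps $\varphi_\lambda$ of $\underline Y$ thus have rank at least $p-12k-2\ge4p/5$. It follows that $\underline Y\in\mathcal R$, and Theorem 6.2 gives $\underline Y\in\mathcal D_R$. This proves (I).

Since $\mathcal D_R\subset\mathcal S_R$, problems (1.2) and (3.2) now have the same optimal solutions. The distance to a closed set is Lipschitz, and hence differentiable almost everywhere. At a point of differentiability the nearest point is unique. This proves (II). □

Theorem 7.1 is not a consequence of $\mathcal D_R$ being closed, as the following example shows.

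**Proposition 7.5.** *Let $p$ be even. The array with slices*

$$X_1=\begin{bmatrix}O&I\\I&O\end{bmatrix},\qquad X_2=\begin{bmatrix}O&-iI\\iI&O\end{bmatrix},\qquad X_3=\begin{bmatrix}I&O\\O&O\end{bmatrix},$$

*with blocks of size $p/2$, has no best rank-$R$ approximation for $3p/2\le R<2p$.*

**Proof:** Replace the lower right block of $X_3$ by $\varepsilon I$, with $\varepsilon>0$. The result is a direct sum of $2\times2\times3$ arrays of rank at most 3, by Lemma 3.1(ii). Hence the infimum in (1.2) is zero. It remains to show that the rank is $2p$.

Suppose $\underline X$ is a sum of fewer than $2p$ nonzero components $[a_r,c_r]$. Replace $X_1$ by $X_1+\delta X_3$, with $\delta$ chosen so that $(c_{r1},c_{r2})\ne(0,0)$ for all $r$. There is a pair $(u,v)\ne0$ with $a_r^*(c_{r2}u-c_{r1}v)=0$ for all $r$. It lies in $\mathcal N$. It is also isotropic, because each $(a_r^*u,a_r^*v)$ is a multiple of a real vector.

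Split $u$ and $v$ into halves. The equation $X_2u=X_1v$ gives $v_1=iu_1$, so the value of $\gamma$ is $-2\|u_1\|^2$. Hence $u_1=0$, and then $v=-iu$. It follows that $(c_{r2}+ic_{r1})a_r^*u=0$, so $a_r^*u=0$ for all $r$. Thus $X_2u=0$ and $u=v=0$, a contradiction. □

## 8. Discussion

We have determined all typical ranks of $p\times p\times3$ arrays in complex Indscal, and in the real skew-symmetric model when $p$ is divisible by 4. Their number grows linearly with $p$. In the Hermitian case this remains true when all three slices are positive definite.

The highest typical ranks in complex Indscal are separated by a mechanism different from that in Stegeman (2006, 2007). There, real roots merge on the boundary, and the decomposition breaks down. Here, an eigenvalue of a Hermitian matrix passes through zero, and a boundary array in $\mathcal R$ keeps the lower rank. For $R\ge1.99p+5$, the exceptional boundary points attract only a set of zero volume. A multi-valued typical rank is therefore not sufficient, by itself, to force degeneracy.

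Theorem 7.1 concerns the existence of an optimal fitted array. It does not assert that its decomposition is unique or well conditioned, or that a given algorithm will find it. The construction in Lemma 6.5 may use large components.

The constants 1.98 and 1.99 have not been optimized. We do not know whether the index determines the rank of a generic array when it is close to $3p/2$. Nor do we know whether degeneracy is forced on a set of positive volume at the lowest typical ranks of large arrays.

Finally, our results do not decide whether real CP or real Indscal can have three typical ranks, and they do not refute the expectation of Stegeman (2007) for those models. For real symmetric slices, (3.1) is $i$ times a real skew-symmetric matrix, so $n_+=n_-$ and the inertia adds nothing to Strassen's bound. However, complex Indscal and real CP for $p\times p\times3$ arrays have the same complexification. A bound on the number of typical ranks of real CP, or a general link between its typical ranks and degeneracy, must therefore use more than the complex geometry that the two models share.
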